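\documentclass{siamart190516}
\usepackage{amsfonts,amssymb}
\usepackage[shortlabels]{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Alt}{\mathfrak{A}}
\newcommand{\Sym}{\mathfrak{S}}
\newcommand{\mm}{\mathfrak{m}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\res}{res}

\title{Closed-Form Substitutes for the Scaled Proximal Step}
\author{Claude}
\date{Autonomous unpublished manuscript}
\headers{Closed-Form Substitutes for the Scaled Proximal Step}{}

\begin{document}
\maketitle

\begin{abstract}
A one-step estimator for a penalized model evaluates a scaled proximal operator, which is itself an optimization problem. We ask when a formula of bounded length can take its place. Formulas may use arithmetic, comparisons, exponentials, logarithms, arbitrary real constants, and roots of polynomials of degree at most $m$, where $m\ge4$. To every convex semialgebraic penalty in dimension at least two we attach a degree $D$. For almost every scaling matrix, the scaled proximal operator is a limit of such formulas if and only if $m\ge D$. The same threshold, computed for the directional derivative of the penalty, decides whether a formula in the sufficient statistic can be asymptotically equivalent to the penalized likelihood estimator, in exponential families with generic information and penalty weight of order $n^{-1/2}$. In nuclear-norm penalized logistic regression, at almost every $N\times N$ parameter of rank $1\le r\le N-3$, degree $2^{\Omega((N-r)^2)}$ is necessary. If $N\ge100$ and $r\le N/10$, it follows that no bounded number of proximal steps scaled by a multiple of the identity plus a matrix of rank at most $N^2/100$ attains the equivalence that one step scaled by the Hessian attains.
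\end{abstract}

\begin{keywords}
Proximal Operator, One-Step Estimator, Galois Group, Nuclear Norm
\end{keywords}

\begin{AMS}
62F12, 90C53, 12F10, 03C64
\end{AMS}

\section{Introduction.}\label{Intro}

A likelihood equation can rarely be solved by a formula, but in large samples this does not matter. One Newton step from a $\sqrt n$-consistent start is asymptotically equivalent to the maximum likelihood estimator, and it costs one linear solve \cite[\S5.7]{vdV}. Bassett and Deride \cite{BD} extended this principle of Le Cam to convex penalties, with a scaled proximal gradient step in the role of the Newton step. That step is again a penalized optimization problem. Even when the unscaled proximal operator is explicit, as it is for the group lasso and the nuclear norm, the scaled one is usually computed by an inner iteration.

This paper determines how far the inner problem can be simplified. Asymptotic equivalence leaves much room. An estimator only has to approximate the minimizer, and it may take many cheap steps with constants tuned to the sample size. We show that, for semialgebraic penalties and generic information matrices, this room is of no use when the number of operations is bounded. An equivalent estimator must extract a root of a polynomial of a certain degree $D$, provided $D\ge5$, and degree $D$ is enough. In the low-rank logistic model of \cite{BD}, with penalty weight of order $n^{-1/2}$ and a typical $10\times10$ parameter of rank one, $D$ exceeds $24$ million. An unscaled proximal step in that model requires degree $10$.

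The remainder of this section defines closed-form estimators and reviews earlier work. Section~\ref{Prox} establishes the threshold for the scaled proximal operator, and Section~\ref{Composite} transfers it to estimation. Section~\ref{Examples} treats the group lasso and low-rank logistic regression, and proves a lower bound for limited-memory quasi-Newton scalings. Two algebraic propositions are proved in the appendix. The dimension $d\ge2$ is fixed throughout.

\subsection{Closed-Form Estimation.}

Estimators $T_n$ and $\hat\theta$ are \emph{asymptotically equivalent} if $\sqrt n(T_n-\hat\theta)=o_P(1)$. Theorem 2.1 of \cite{BD} gives this equivalence between a minimizer $\hat\theta$ of $g_n+h_n$ and
\begin{equation}\label{eq:ose}
\prox^{C_n}_{h_n}\big(\hat\theta_{init}-C_n^{-1}\nabla g_n(\hat\theta_{init})\big),
\quad\text{where }\prox_h^C(y)=\argmin_x\ h(x)+\tfrac12\|x-y\|_C^2 .
\end{equation}
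It requires a convex $h_n$, a locally asymptotically linear $\nabla g_n$, a $\sqrt n$-consistent start, and convergence of $C_n$ to the limiting Hessian. Section 5.2 of \cite{BD} shows that one unscaled gradient step can fail for a bivariate normal mean. Two gradient steps, with the two variances as step lengths, solve that example exactly. We want a lower bound that survives any bounded number of steps and any such tuning.

\begin{definition}\label{def:rule}
A \emph{rule} of length $L$ and degree $m$ computes a list of at most $L$ real values, some of which form its output. Each value is one of the following.
\begin{enumerate}[(i)]
\item An input coordinate or a real constant.
\item The sum or product of two earlier values.
\item One of $1/v$, $\sign v$, $\exp v$, $\log v$, $\arctan v$, $\Phi(v)$, where $v$ is an earlier value and $\Phi$ is the normal distribution function.
\item The $j$th smallest real root of a monic polynomial of degree at most $m$ whose coefficients are earlier values.
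\end{enumerate}
An undefined operation returns $0$. A map is \emph{$m$-approximable} if it is the almost everywhere limit of a sequence of rules of degree $m$ and bounded length.
\end{definition}

Rules can branch, take radicals of any order, and solve linear systems. Eigenvalue and singular value decompositions of $m\times m$ matrices are rules of degree $m$, because the vectors can be found by elimination once the roots are known. The constants in an approximating sequence are allowed to diverge.

The real field with $\exp$, $\arctan$ and $\Phi$ is o-minimal \cite{Wilkie}, and the rules of a given length and degree form finitely many definable families in it. We use two consequences \cite[Ch.~3]{vdD}. In a definable family of subsets of the line, the number of connected components is bounded. Also, in any elementary extension, a definable function of one variable is $C^2$ off a finite set.

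\subsection{Algebraic Degree and Proximal Methods.}

Galois theory has long been used to exclude \emph{exact} formulas in optimization, notably by Bajaj \cite{Bajaj} for the geometric median. Measuring a formula by the degree of the roots it extracts follows the root computation trees of Bannister et al.\ \cite{BDEG} and the Galois width of Duff \cite{Duff}. The papers \cite{DHOST,OSS} count the critical points of nearest point problems, including weighted low-rank approximation, and Duff suggests that the Galois group of the latter is fully symmetric. Khovanskii's theory \cite{Khov} excludes exact representations that also use exponentials and quadratures.

Results on exact formulas do not settle our question. Le Cam's estimator shows that an unsolvable equation can have an explicit asymptotic substitute, and limits of formulas need not resemble formulas. If the sine on an unbounded domain were added to Definition~\ref{def:rule}, every continuous map would become approximable \cite{Yar21}. Yarotsky \cite{Yar23} describes the limits of several special families of formulas. We will need an obstruction that holds for all the rules above.

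Let $h:\R^d\to\R\cup\{\infty\}$ be closed, proper, convex and semialgebraic. For $C\succ0$ put
\[
\Psi_h^C(z)=\prox_h^C(C^{-1}z)=\argmin_x\ \tfrac12\|x\|_C^2-\langle z,x\rangle+h(x),
\]
and let $P=\Psi_h^I$ be the unscaled proximal operator. The optimality conditions show that $x=\Psi_h^C(z)$ exactly when
\begin{equation}\label{eq:graph}
x=P(u),\qquad u+(C-I)x=z
\end{equation}
for some $u$. The map $u\mapsto u+(C-I)P(u)$ has the Lipschitz inverse $z\mapsto z-(C-I)\Psi^C_h(z)$, so its Jacobian is nonsingular wherever it exists. Moreover $P$ is the gradient of $\frac12\|u\|^2$ minus the Moreau envelope of $h$, so $\nabla P$ is symmetric.

The map $P$ is semialgebraic, hence analytic off an algebraic hypersurface \cite{BCR}. Suppose it is analytic on a nonempty connected open set $\Omega$. We call the Zariski closure $\Lambda\subset\CC^{2d}$ of its graph over $\Omega$ a \emph{branch}. A branch is a $d$-dimensional irreducible component of the Zariski closure of the whole graph, so there are finitely many. Near a smooth point $(u,P(u))$ with $u\in\Omega$, the branch is the graph of the holomorphic extension of $P$. Define
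\[
D(h)=\max\{\deg\Lambda:\ \Lambda\text{ is a branch}\}.
\]
The branch is \emph{coupled} if no off-diagonal entry of $\nabla P$ vanishes identically on $\Omega$. A point is \emph{generic over} a field $\F$ if its coordinates are algebraically independent over $\F$. We write $\Sym_D$ and $\Alt_D$ for the symmetric and alternating groups.

\section{The Scaled Proximal Operator.}\label{Prox}

The number $D(h)$ depends only on the unscaled operator, and it can be large even when $P$ has a simple formula. In this section we show that a generic scaling forces one to solve an equation of exactly this degree. The lower bound rests on two propositions, whose proofs are in the appendix. The first needs only a diagonal scaling.

\begin{proposition}\label{prop:galois}
Let $h$ be defined over a subfield $\F$ of $\R$, and let it have a coupled branch of degree $D\ge5$. Let $C=\diag(w)$, where $w>0$ is generic over $\F$. Then, on a nonempty open set, the first coordinate of $\Psi_h^C(z)$ is a root of a polynomial in $\R(z)[X]$ of degree $D$ whose Galois group over $\CC(z)$ contains $\Alt_D$.
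\end{proposition}

\begin{proposition}\label{prop:limit}
Let $f$ be continuous on a nonempty open subset of $\R^d$. Suppose $f$ is a root of a polynomial $Q\in\R(z)[X]$ of degree $D\ge5$ whose Galois group over $\CC(z)$ contains $\Alt_D$. Then $f$ is not $m$-approximable for any $m<D$.
\end{proposition}

For upper bounds it is enough to examine generic inputs.

\begin{lemma}\label{lem:rule}
Let $\psi$ be a continuous semialgebraic function on an open set $\Omega$, defined over a countable field $\F\subset\R$. Suppose $\psi(y)$ has degree at most $m$ over $\F(y)$ for every $y\in\Omega$ that is generic over $\F$. Then $\psi$ agrees on all of $\Omega$ with a rule of degree $m$.
\end{lemma}

\begin{proof}
There is a nonzero polynomial $\delta$ such that $\psi$ is analytic on each of the finitely many components of $\Omega\setminus\{\delta=0\}$. At a generic point of a component we have $R(y,\psi(y))=0$ for some nonzero $R\in\F[y,X]$ of degree at most $m$ in $X$. A semialgebraic condition over $\F$ that holds at a generic point holds near it. By analyticity the identity holds on the whole component.

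Choose a vector $v$ that is not a zero of the top-degree form of $\delta$, nor of that of the leading coefficient of any of these $R$. For an arbitrary $y\in\Omega$, the points $y+\tau v$ with small $\tau>0$ lie in a single component. Expand its polynomial as $R(y+\tau v,X)=\sum_j\tau^jR_j(y,X)$. Some $R_j(y,\cdot)$ is nonzero, and by continuity $\psi(y)$ is a root of the first such polynomial.

Only finitely many $R_j$ occur. By the Tarski--Seidenberg theorem, the signs of finitely many polynomials in $y$ determine which one to use, its degree, and the position of $\psi(y)$ among its real roots. This describes a rule of degree $m$.
\end{proof}

\begin{theorem}\label{thm:prox}
Let $h$ be closed, proper, convex and semialgebraic on $\R^d$, $d\ge2$.
\begin{enumerate}[(i)]
\item The map $(C,z)\mapsto\Psi_h^C(z)$, for $C\succ0$, is a rule of degree $D(h)$.
\item If $D(h)\ge5$, then for Lebesgue almost every $C\succ0$ the map $\Psi_h^C$ is not $m$-approximable for any $m<D(h)$.
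\end{enumerate}
Thus, for almost every $C$ and all $m\ge4$, $\Psi_h^C$ is $m$-approximable if and only if $m\ge D(h)$.
\end{theorem}

\begin{proof}
Let $\F\subset\R$ be a countable field over which $h$, its branches, and a hypersurface containing the nonanalytic points of $P$ are all defined.

For (i), let $(C,z)$ be generic over $\F$, with the upper triangular entries as coordinates of $C$, and let $(u,x)$ solve \eqref{eq:graph}. Since $z$ is algebraic over $\F(C,u)$, the point $u$ is generic too. Hence $(u,x)$ is a smooth point of a branch $\Lambda$, and $P$ is analytic near $u$. By the nonsingularity of the Jacobian, $(u,x)$ is an isolated point of the linear section $\Lambda\cap\{u+(C-I)x=z\}$. So are its conjugates over $\F(C,z)$, and B\'ezout's theorem allows at most $\deg\Lambda$ of them. Apply Lemma~\ref{lem:rule} to each coordinate.

For (ii), take a branch of degree $D(h)$, coming from a set $\Omega$. Then $P$ is not affine on $\Omega$. If $\nabla P$ were a scalar matrix throughout $\Omega$, then locally $P_i$ would depend only on $u_i$ and $P_1'(u_1)=\dots=P_d'(u_d)$, which would make $P$ affine. So $A=\nabla P(u^0)$ is not scalar for some $u^0\in\Omega$.

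Each off-diagonal entry of $O^\top AO$ is then a nonzero analytic function on both components of the orthogonal group. For almost every $O$, the penalty $h\circ O$ therefore has a coupled branch of degree $D(h)$. It is defined over the countable field $\F(O)$, over which almost every $w$ is generic. For $C=O\diag(w)O^\top$ we have
\[
\Psi_h^C(z)=O\,\Psi_{h\circ O}^{\diag(w)}(O^\top z).
\]
Propositions~\ref{prop:galois} and~\ref{prop:limit} now give the conclusion for almost every $(O,w)$. The map $(O,w)\mapsto C$ is a smooth surjection between manifolds of equal dimension, so the exceptional $C$ form a null set.
\end{proof}

Some exceptional set is unavoidable, since $C=I$ gives back the unscaled operator. The restriction $D(h)\ge5$ is the one familiar from the Abel--Ruffini theorem.

\section{The Composite Model.}\label{Composite}

We now consider
\begin{equation}\label{eq:model}
\hat\theta=\argmin_{\theta\in\R^d}\ b(\theta)-\langle Y_n,\theta\rangle+\lambda_nh(\theta)
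\end{equation}
under the following assumptions.
\begin{enumerate}[label=(A\arabic*)]
\item $b:\R^d\to\R$ is $C^2$ with positive definite Hessian.
\item $\sqrt n\,(Y_n-\nabla b(\theta^*))$ converges in law to a nondegenerate normal vector.
\item $h:\R^d\to\R$ is convex and semialgebraic, and the nonrandom weights $\lambda_n>0$ satisfy $\sqrt n\lambda_n\to\lambda\in(0,\infty)$.
\end{enumerate}
This includes penalized likelihood in a minimal exponential family with natural parameter space $\R^d$, where $Y_n$ is the sufficient statistic and $H=\nabla^2b(\theta^*)$ is the Fisher information. At the scale (A3), the estimator is $\sqrt n$-consistent and the penalty still enters its limit law. Write $h_\theta(x)=h'(\theta;x)$ for the directional derivative, which is again finite, convex and semialgebraic, and put $\Psi=\Psi^H_{h_{\theta^*}}$.

A \emph{closed-form estimator of degree $m$} is a sequence $F_n(Y_n)$, where the $F_n$ are rules of degree $m$ and bounded length. We say that \emph{degree $m$ fails at $\theta^*$} if for every $L$ there is $\varepsilon>0$ such that
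\begin{equation}\label{eq:fails}
\liminf_{n\to\infty}\ \inf_F\ \Pr\big(\sqrt n\,\|F(Y_n)-\hat\theta\|>\varepsilon\big)>0,
\end{equation}
where the infimum is over all rules of length $L$ and degree $m$. We first record the local form of $\hat\theta$, by the convexity argument used in \cite{KF,Bach}.

\begin{lemma}\label{lem:local}
Assume (A1) and (A3). Let $z_n\to z$ and $\theta_n\to\theta^*$, with $h_{\theta_n}\to h_{\theta^*}$ pointwise. For the data $Y_n=\nabla b(\theta_n)+\lambda_nz_n$, the minimizer \eqref{eq:model} exists for large $n$, and $(\hat\theta-\theta_n)/\lambda_n\to\Psi(z)$.
\end{lemma}

\begin{proof}
Substitute $\theta=\theta_n+\lambda_nx$, subtract the value at $x=0$, and divide by $\lambda_n^2$. The smooth part tends to $\frac12\|x\|_H^2-\langle z,x\rangle$. For fixed $t>0$ and large $n$, convexity gives
\[
h_{\theta_n}(x)\le\frac{h(\theta_n+\lambda_nx)-h(\theta_n)}{\lambda_n}\le\frac{h(\theta_n+tx)-h(\theta_n)}{t}.
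\]
Letting $n\to\infty$ and then $t\to0$ shows that the middle term tends to $h_{\theta^*}(x)$. When finite convex functions converge pointwise to a strongly convex function, their minimizers eventually exist and converge to its minimizer.
\end{proof}

The next proposition passes from estimators to functions. The statistic $Y_n$ may be discrete, so we must exclude rules that are accurate only near its support.

\begin{proposition}\label{prop:transfer}
Assume (A1)--(A3). If $\Psi$ is not $m$-approximable, then degree $m$ fails at $\theta^*$.
\end{proposition}

\begin{proof}
Put $Z_n=(Y_n-\nabla b(\theta^*))/\lambda_n$. With $\theta_n=\theta^*$, Lemma~\ref{lem:local} gives convergence that is locally uniform in $z$. Since $Z_n$ is tight,
\begin{equation}\label{eq:expansion}
(\hat\theta-\theta^*)/\lambda_n=\Psi(Z_n)+o_P(1).
\end{equation}
Suppose that for some $L$, \eqref{eq:fails} holds for no $\varepsilon$. Then there are $n_j\to\infty$ and rules $F_j$ of length $L$ and degree $m$ with $\sqrt{n_j}(F_j(Y_{n_j})-\hat\theta)=o_P(1)$. The rules
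\[
G_j(z)=\big(F_j(\nabla b(\theta^*)+\lambda_{n_j}z)-\theta^*\big)/\lambda_{n_j}
\]
have bounded length. Fix $R,\eta>0$ and let $E_j=\{z\in[-R,R]^d:\|G_j(z)-\Psi(z)\|>\eta\}$. By \eqref{eq:expansion}, $\Pr(Z_{n_j}\in E_j)\to0$.

For $\delta>0$ and $0\le i\le d$, let $E_j^i$ be the set of $z$ with $z+[0,\delta]^i\times\{0\}^{d-i}\subset E_j$. As $j$ and $\delta$ vary, these sets stay in finitely many definable families. So each line parallel to an axis meets each of them in at most $M$ intervals, with $M$ independent of $j$ and $\delta$. Passing from $E_j^{i-1}$ to $E_j^i$ removes length at most $\delta$ from each interval in direction $i$. Hence
\[
\operatorname{vol}(E_j\setminus E_j^d)\le dM\delta(2R)^{d-1}.
\]
If $\operatorname{vol}E_j\not\to0$, infinitely many $E_j$ therefore contain a cube of a fixed size, and infinitely many of these contain a common open cube. The probability of that cube under $Z_{n_j}$ has a positive limit by (A2), which is a contradiction. Thus $G_j\to\Psi$ in measure on bounded sets, and a subsequence converges almost everywhere.
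\end{proof}

\begin{theorem}\label{thm:main}
Assume (A1)--(A3), and let $D=D(h_{\theta^*})$.
\begin{enumerate}[(i)]
\item A closed-form estimator of degree $D$, with constants depending on $\theta^*$, is asymptotically equivalent to $\hat\theta$ at $\theta^*$.
\item If $D\ge5$ and $H$ lies outside a Lebesgue null set that depends only on $h_{\theta^*}$, then every degree $m<D$ fails at $\theta^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), take $\theta^*+\lambda_n\Psi(Z_n)$ and use \eqref{eq:expansion} and Theorem~\ref{thm:prox}(i). For (ii), combine Theorem~\ref{thm:prox}(ii) with Proposition~\ref{prop:transfer}.
\end{proof}

A few remarks clarify the scope of the lower bound. The rule in \eqref{eq:fails} may depend on $n$, $\theta^*$ and $H$. It may therefore start at the true parameter and use the exact Fisher information. By conditioning, the bound also covers random step lengths and any start that is independent of $Y_n$. A start that depends on $Y_n$ must be computed by the rule itself, since otherwise one could start at $\hat\theta$. The proof gives no estimate of how $\varepsilon$ decreases with $L$.

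\section{Examples.}\label{Examples}

\subsection{The Group Lasso.}

Let $h(\theta)=\sum_g\|\theta_g\|_2$ over disjoint groups. Then $h_{\theta^*}$ is linear on the nonzero groups of $\theta^*$ and is the Euclidean norm on each zero group. On a group of size $s\ge2$, the norm has the linear branch $x=0$ and the branch
\[
\{((1+t)\nu,\,t\nu):\ t\in\CC,\ \nu^\top\nu=1\}.
\]
By Step 1 in the proof of Proposition~\ref{prop:galois}, the degree of the latter is the number of its points with $u+(\diag(w)-I)x=z$, for general $w$ and $z$. This equation reduces to $\sum_jz_j^2/(1+w_jt)^2=1$, which has $2s$ roots. Degrees multiply under products, so
\[
D(h_{\theta^*})=\prod_g2s_g,
\]
where the product is over the zero groups of size $s_g\ge2$. For the lasso the threshold is $1$. With generic information, one zero group of size three already excludes every estimator of bounded length built from radicals and the functions in Definition~\ref{def:rule}(iii). Ten zero groups of size five require degree $10^{10}$.

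\subsection{Low-Rank Logistic Regression.}\label{Logistic}

In the model of \cite[\S5.3]{BD}, the parameter $\theta$ is an $N\times N$ matrix,
\[
b(\theta)=\sum_{i,j}\log(1+e^{\theta_{ij}}),\qquad h(\theta)=\|\theta\|_*,
\]
and the entries of $Y_n$ are independent averages of $n$ Bernoulli trials with logits $\theta^*_{ij}$. We take $\lambda_n$ as in (A3). Here $H$ is diagonal and is tied to $\theta^*$, so the null set in Theorem~\ref{thm:main} cannot be ignored. At $\theta^*=0$, for example, $H=I/4$ and one unscaled step suffices. However, the logistic link makes the diagonal of $H$ generic at a typical parameter, even one of rank one.

Let $D_q$ be the value of $D$ for the nuclear norm on $q\times q$ matrices. By almost every matrix of rank $r$ we mean $A_1A_2^\top$ for almost every $A_1,A_2\in\R^{N\times r}$.

\begin{theorem}\label{thm:logistic}
In the logistic model, let $1\le r\le N-3$ and $q=N-r$.
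\begin{enumerate}[(i)]
\item $\max\big\{2^{\lfloor q/2\rfloor^2},\binom{2q-2}{q-1}\big\}\le D_q\le3^{q^2}$.
\item At almost every $\theta^*$ of rank $r$, every degree $m<D_q$ fails.
\item A single closed-form estimator of degree $\max\{N,D_q\}$ is asymptotically equivalent to $\hat\theta$ at every $\theta^*$ of rank $r$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) On $q\times q$ matrices, $P$ replaces each singular value $\sigma$ by $(\sigma-1)_+$. It is analytic on the dense open set where no singular value equals $1$, and the components of this set yield all the branches.

Fix $1\le s<q$. A matrix $x$ of rank $s$ equals $P(u)$, where $u$ is obtained by adding $1$ to the nonzero singular values of $x$. This $u$ depends continuously on $x$. So some branch projects onto a dense subset of the variety of matrices of rank at most $s$. Linear projection does not increase degree, and the degree of that variety is classical \cite[\S14.4]{Fulton}. With $a=q-s$ we obtain
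\begin{equation}\label{eq:det}
D_q\ \ge\ \prod_{i,j=1}^{a}\frac{s+i+j-1}{i+j-1}\ \ge\ \Big(1+\frac sa\Big)^{a^2}.
\end{equation}
The second inequality is Jensen's, since $i+j-1$ has average $a$. The choices $a=\lfloor q/2\rfloor$ and $s=1$ give the two lower bounds. In particular $D_q\ge6$.

For the upper bound, every branch satisfies
\[
u^\top x=x^\top u,\qquad ux^\top=xu^\top,\qquad (u-x)(u-x)^\top x=x.
\]
Let $u$ be real with distinct positive singular values. The first two equations force $x$ to be diagonal in the singular bases of $u$, and the third leaves finitely many complex solutions. Each branch is therefore an irreducible component, of codimension $q^2$, of a variety defined by equations of degree at most three. B\'ezout's theorem bounds its degree by $3^{q^2}$.

(ii) Let $U,V\in\R^{N\times r}$ hold the singular vectors of $\theta^*$, let $U_\perp,V_\perp$ complete them to orthogonal matrices, and put $\mathcal Ax=U_\perp^\top xV_\perp$. The subdifferential formula for the nuclear norm \cite{Watson} gives
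\begin{equation}\label{eq:dir}
h_{\theta^*}(x)=\langle UV^\top,x\rangle+\|\mathcal Ax\|_* .
\end{equation}
Its proximal operator is $u\mapsto u-UV^\top-\mathcal A^*\Pi(\mathcal Au)$, where $\Pi$ is the projection onto the unit ball of the spectral norm. Up to affine equivalence, its branches are products of a linear space with the branches in (i). Hence $D(h_{\theta^*})=D_q$.

We check that these branches are coupled. Let $\Omega$ be one of the components in (i), and let $M\in\Omega$ be nonzero. The connected group $SO(q)\times SO(q)$ preserves $\Omega$, commutes with $\Pi$, and acts irreducibly on $\R^{q\times q}$ because $q\ge3$. By Schur's lemma, the average of the symmetric operator $\nabla\Pi$ over the orbit of $M$ is $cI$. We have $c>0$, since $\nabla\Pi\succeq0$ and $\Pi$ is not constant on the orbit. For $(i,j)\ne(k,l)$, the corresponding entry of the Jacobian of the proximal operator thus has average
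\[
-c\,(U_\perp U_\perp^\top)_{ik}\,(V_\perp V_\perp^\top)_{jl}.
\]
Each entry of $U_\perp U_\perp^\top=I-A_1(A_1^\top A_1)^{-1}A_1^\top$ is a nonzero rational function of $A_1$. To see this for the entries $(i,i)$ and $(i,k)$, take a column space that contains $e_i+e_k$ and is orthogonal to $e_i-e_k$. The same holds for $V_\perp$, so the branches are coupled for almost every $\theta^*$.

As a directional derivative of the nuclear norm, $h_{\theta^*}$ is defined over $\F=\QQ(A_1,A_2)$. The diagonal entries of $H$ are $w_{ij}=e^{\theta^*_{ij}}/(1+e^{\theta^*_{ij}})^2$. If they are algebraically dependent over $\F$, so are the $e^{\theta^*_{ij}}$. Then $(A_1,A_2)$ is a zero of a finite sum
\[
\sum_{\alpha}c_\alpha(A_1,A_2)\exp\langle\alpha,A_1A_2^\top\rangle,
\]
with distinct integer matrices $\alpha$ and nonzero rational polynomials $c_\alpha$. The exponents are distinct quadratic forms, so one term dominates along a general ray. The sum is thus a nonzero analytic function. There are countably many such sums, so $w$ is generic over $\F$ for almost every $\theta^*$. Propositions~\ref{prop:galois}, \ref{prop:limit} and~\ref{prop:transfer} now give (ii).

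(iii) Let $\tilde\theta$ be the entrywise logit of $Y_n$, and let $\theta^\circ$ be its singular value decomposition truncated to rank $r$. Then $\theta^\circ$ is $\sqrt n$-consistent and has rank $r$ with probability tending to one. Put
\[
T_n=\theta^\circ+\lambda_n\Psi^{\nabla^2b(\theta^\circ)}_{h_{\theta^\circ}}(z_n),
\qquad z_n=\frac{Y_n-\nabla b(\theta^\circ)}{\lambda_n}=O_P(1).
\]
In the singular bases of $\theta^\circ$, the penalty \eqref{eq:dir} is one fixed function. It is the trace of the leading $r\times r$ block plus the nuclear norm of the trailing $q\times q$ block. Theorem~\ref{thm:prox}(i) shows that $T_n$ is closed-form of degree $\max\{N,D_q\}$.

By \eqref{eq:dir}, $h_\theta$ depends continuously on $\theta$ among matrices of rank $r$. Consider any deterministic sequence along which $\theta^\circ\to\theta^*$ and $z_n\to z$. By Lemma~\ref{lem:local} and the last sentence of its proof, both $(\hat\theta-\theta^\circ)/\lambda_n$ and $(T_n-\theta^\circ)/\lambda_n$ tend to $\Psi(z)$. Tightness then gives $T_n-\hat\theta=o_P(\lambda_n)$.
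\end{proof}

For $N=10$ and $r=1$, taking $s=3$ in \eqref{eq:det} gives $D_9\ge24{,}293{,}412$.

The bound on the length cannot be relaxed at all. The unscaled proximal gradient map with step length $4$ fixes $\hat\theta$, is nonexpansive, and is a contraction on each bounded convex set, uniformly in the data. Starting from $\tilde\theta$, any number $k_n\to\infty$ of these steps gives asymptotic equivalence with degree $N$.

\subsection{Limited-Memory Methods Are Not Enough.}

Limited-memory quasi-Newton methods use scalings of the form
\begin{equation}\label{eq:lm}
C=\gamma I+BEB^\top\succ0,\qquad\gamma>0,\quad B\in\R^{N^2\times\rho},\quad E=E^\top\in\R^{\rho\times\rho},
\end{equation}
where $N\times N$ matrices are identified with vectors. The scaled step then reduces to $\rho$ nonlinear equations \cite{BFO}. We grant an estimator their exact solution as a single operation.

\begin{theorem}\label{thm:lm}
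For scalings \eqref{eq:lm} and $\mu>0$, the map $(\gamma,B,E,\mu,y)\mapsto\prox^C_{\mu\|\cdot\|_*}(y)$ is a rule of degree
\[
m(N,\rho)=2^{\rho+N}\binom{2N^2+\rho+N}{\rho+N}.
\]
Suppose $N\ge100$, $1\le r\le N/10$ and $\rho\le N^2/100$. Then in the logistic model, at almost every $\theta^*$ of rank $r$, no estimator computed from $Y_n$ by a bounded number of these steps and of operations of degree $N$ from Definition~\ref{def:rule} is asymptotically equivalent to $\hat\theta$.
\end{theorem}

\begin{proof}
By homogeneity we may take $\gamma=\mu=1$ and consider $\Psi^C_{\|\cdot\|_*}(z)$. Let $(B,E,z)$ be generic over $\QQ$. As in Theorem~\ref{thm:prox}, the point $u$ in \eqref{eq:graph} is generic. Its singular values are therefore distinct and differ from $0$ and $1$. Let $\sigma_1,\dots,\sigma_s$ be those exceeding $1$. If $s=0$ then $x=0$. Otherwise, scale the corresponding singular vectors $\alpha_i,\beta_i$ to have squared length $\sigma_i-1$, so that $x=\sum_i\alpha_i\beta_i^\top$. With $t=EB^\top x\in\R^\rho$ we have
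\begin{gather*}
(z-Bt)\beta_i=\sigma_i\alpha_i,\qquad(z-Bt)^\top\alpha_i=\sigma_i\beta_i,\\
\alpha_i^\top\alpha_i=\sigma_i-1,\qquad t=EB^\top\sum_i\alpha_i\beta_i^\top.
\end{gather*}

This solution is isolated among complex solutions. Indeed, the singular values are simple, so the first three groups of equations locally determine $(\sigma,\alpha,\beta)$ as holomorphic functions of $u=z-Bt$. The last group then implies \eqref{eq:graph} for the holomorphic extension of $P$. That equation determines $u$ locally, and hence $t$.

Group the unknowns as $(t,\sigma)$ and $(\alpha,\beta)$. There are $2Ns$ equations of bidegree at most $(1,1)$ and $\rho+s$ of bidegree at most $(1,2)$. By the multihomogeneous B\'ezout theorem \cite{MS}, the number of isolated solutions is at most the coefficient of $\tau_1^{\rho+s}\tau_2^{2Ns}$ in
\[
(\tau_1+\tau_2)^{2Ns}(\tau_1+2\tau_2)^{\rho+s}.
\]
This coefficient is at most $2^{\rho+s}\binom{2Ns+\rho+s}{\rho+s}\le m(N,\rho)$. It bounds the degree of $x$ over $\QQ(B,E,z)$, and Lemma~\ref{lem:rule} gives the first assertion.

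Under the stated restrictions, $\kappa=\rho+N\le N^2/50$ and $\lfloor q/2\rfloor\ge0.445N$. Hence
\[
N\le m(N,\rho)\le\big(2e(1+2N^2/\kappa)\big)^{\kappa}\le(202e)^{N^2/50}<2^{0.19N^2}<D_q.
\]
The estimator is closed-form of degree $m(N,\rho)$, so Theorem~\ref{thm:logistic}(ii) applies.
\end{proof}

The scalings, centers and penalty weights in Theorem~\ref{thm:lm} may all be computed adaptively, using $\theta^*$ and $H$. The correction to a scalar matrix must still have rank proportional to the dimension $N^2$. This order is optimal, because the single step \eqref{eq:ose} from $\tilde\theta$ with $C_n=\nabla^2b(\tilde\theta)$ is asymptotically equivalent to $\hat\theta$ by \cite[Theorem 2.1]{BD}.

\appendix
\section{Proofs}

\noindent\textit{Proof of Proposition~\ref{prop:galois}.}
Let $\Lambda$ be the coupled branch, coming from $\Omega$. It is defined over the algebraic closure $\overline\F\subset\CC$. We let the weights vary and study
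\[
\pi:\CC^d\times\Lambda\to\CC^d\times\CC^d,\qquad(a,u,x)\mapsto(a,z)=(a,\,u+a\circ x),
\]
where $\circ$ is the entrywise product. Following the strategy of Harris \cite{Harris}, we show that the monodromy group is doubly transitive and contains a transposition.

\smallskip\noindent\emph{Step 1: the degree of $\pi$ is $\deg\Lambda$.}
This step holds for every branch. It parallels the computation of generic Euclidean distance degrees in \cite{DHOST}. The form $\omega=\sum_jdu_j\wedge dx_j$ vanishes on $\Lambda$, because $\nabla P$ is symmetric. Let $\mathcal Y$ be the closure of $\{(\epsilon\ell,\epsilon):\ell\in\Lambda,\ \epsilon\ne0\}$, and let $\Lambda_\infty=\mathcal Y\cap\{\epsilon=0\}$ be the cone of directions of $\Lambda$ at infinity.

A standard specialization argument shows that $\omega$ vanishes on each irreducible subvariety $Z\subset\Lambda_\infty$. We have $\omega\wedge d\epsilon=0$ on $\mathcal Y$. The normalized blow-up of $\mathcal Y$ along $Z$ contains a divisor $E$ that maps onto $Z$. At a general point of $E$, the blow-up is smooth and $\epsilon=\tau^k$ for some $k\ge1$, where $\tau$ is a local coordinate defining $E$. Thus $\omega\wedge d\tau=0$, and the pullback of $\omega$ to $E$ is zero. The map $E\to Z$ is generically a submersion, so $\omega$ vanishes on $Z$.

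For nonempty $S\subset\{1,\dots,d\}$, let $V_S$ be the subspace where $u_j=x_j=0$ for all $j\notin S$. The form $\omega$ is nondegenerate on $V_S$, so $\dim(\Lambda_\infty\cap V_S)\le|S|$. Suppose a nonzero $(u,x)\in\Lambda_\infty$ satisfies $u+a\circ x=0$, and let $S$ be the support of $x$. Then $(u,x)\in V_S$ and $a_j=-u_j/x_j$ for $j\in S$. These ratios are invariant under scaling, so they range over a set of dimension at most $|S|-1$. All such $a$ therefore lie in a hypersurface $\{\delta(a)=0\}$.

For $\delta(a)\ne0$, the center of the linear projection $(u,x)\mapsto u+a\circ x$ misses the projective closure of $\Lambda$. The projection is then finite of degree $D=\deg\Lambda$. The fibers of $\pi$ are also locally uniformly bounded where $\delta(a)\ne0$, because an unbounded sequence would produce a nonzero point of $\Lambda_\infty$ with $u+a\circ x=0$.

Off a hypersurface $\Sigma$ defined over $\overline\F$, the map $\pi$ is an unramified covering with $D$ sheets. The covering is connected because $\Lambda$ is irreducible. A point of $\Lambda$ that lies over $(a,z)$ also lies over $(a+te_j,z+tx_je_j)$. Hence every local sheet $x(a,z)$ satisfies
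\begin{equation}\label{eq:transport}
\partial_{a_j}x+x_j\,\partial_{z_j}x=0,\qquad j=1,\dots,d.
\end{equation}
A sheet is determined by its component $x$, since $u=z-a\circ x$.

\smallskip\noindent\emph{Step 2: double transitivity.}
Near $a=0$ and $z\in\Omega$, the implicit function theorem gives a solution with $x(0,z)=P(z)$. By coupling, $\partial_{z_j}x_i\not\equiv0$ on this solution for $i\ne j$. By analytic continuation the same holds on every sheet. If two sheets satisfy $x_i\equiv x_i'$, then \eqref{eq:transport} gives $(x_j-x_j')\partial_{z_j}x_i\equiv0$ for all $j$, so the sheets coincide.

Consider the covering formed by ordered pairs of distinct sheets. We have shown that the pairs with $x_j\ne x_j'$ for all $j$ are dense in it. For such a pair, $a_j=-(u_j-u_j')/(x_j-x_j')$. These pairs therefore form a variety isomorphic to a Zariski open subset of $\Lambda\times\Lambda$, which is irreducible. The covering of pairs is thus connected, which is double transitivity.

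\smallskip\noindent\emph{Step 3: a transposition.}
Write $P=\nabla\psi$. Since $D>1$, the map $P$ is not affine on $\Omega$. Choose $u^0\in\Omega$ such that $(u^0,P(u^0))$ is a smooth point of $\Lambda$, the matrix $A=\nabla^2\psi(u^0)$ has no zero off-diagonal entry, and $T=\nabla^3\psi(u^0)\ne0$.

Next choose $\xi\in\CC^d$, with $\eta=A\xi$, so that all $\xi_j$ and $\eta_j$ are nonzero, $T[\xi,\xi,\xi]\ne0$, and $A-\diag(\eta_j/\xi_j)$ has rank at least $d-1$. Each condition defines a nonempty Zariski open set. For the last one, take $\xi=(t,1,\dots,1)$ with $t$ large. Deleting the first row and column then leaves a strictly diagonally dominant matrix.

Put $a^0_j=-\xi_j/\eta_j$. The Jacobian of $u\mapsto u+a^0\circ P(u)$ at $u^0$ is
\[
I+\diag(a^0)A=\diag(a^0)\big(A-\diag(\eta_j/\xi_j)\big).
\]
Its kernel is spanned by $\xi$ and its left kernel by $\eta$. The second derivative in direction $\xi$, paired with $\eta$, is $-T[\xi,\xi,\xi]\ne0$. So $\pi$ has a fold at this point. In suitable local coordinates it is $(t_1,t_2,\dots)\mapsto(t_1^2,t_2,\dots)$.

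The critical values of the fold form a smooth local hypersurface $B=\{\phi=0\}\subset\Sigma$. The tangent space of $B$ is the image of $d\pi$, which is annihilated by $\sum_j\eta_j(dz_j-x_j\,da_j)$. The same holds at nearby fold points, with their own $x$ and left kernel. After shrinking $B$, we have $\partial_{z_j}\phi\ne0$ for all $j$, and the fold point over each point of $B$ satisfies
\begin{equation}\label{eq:fold}
x_j=-\partial_{a_j}\phi/\partial_{z_j}\phi .
\end{equation}

We must show that no other sheets ramify along $B$. Since $\partial_z\phi\ne0$, the set $B$ is not contained in $\{\delta(a)=0\}$. Work near a point of $B$ where $\delta(a)\ne0$ and $\Sigma$ coincides with $B$. All sheets are bounded there. A cycle of length $e\ge2$ in the monodromy around $B$ is thus given by a convergent Puiseux series
\[
x=\sum_{k\ge0}c_k\,\phi^{k/e},
\]
whose vector coefficients $c_k$ are holomorphic in coordinates along $B$. Let $k$ be the least index not divisible by $e$ with $c_k\not\equiv0$. The coefficient of $\phi^{k/e-1}$ in \eqref{eq:transport} is
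\[
(k/e)\,c_k\,\big(\partial_{a_j}\phi+c_{0,j}\,\partial_{z_j}\phi\big)\big|_B .
\]
It must vanish, so $c_0$ is given by \eqref{eq:fold}. Every sheet of the cycle therefore tends to the fold point. Exactly two sheets do so, and they are exchanged. The monodromy around $B$ is a transposition, and with Step 2 this shows that the monodromy group is $\Sym_D$.

\smallskip\noindent\emph{Step 4: fixing the weights.}
Let $Q(a,z,X)=\prod(X-x_1)\in\overline\F(a,z)[X]$, where the product is over the sheets. Its roots are distinct by Step 2. Its Galois group over $\CC(a,z)$ is the monodromy group \cite{Harris}, so its Galois group over $\overline\F(a,z)$ is also $\Sym_D$.

Now set $a_j=w_j-1$. Since $w$ is generic, this substitution is a field isomorphism, and the resulting polynomial has group $\Sym_D$ over $\overline\F(w)(z)$. Its group over $\overline{\F(w)}(z)$ is a normal subgroup, and that group does not change when the algebraically closed constant field is enlarged to $\CC$. It is transitive, because the slice $\{a\}\times\CC^d$ is not contained in $\Sigma$ and the covering over it is a Zariski open subset of $\Lambda$. For $D\ge5$, a transitive normal subgroup of $\Sym_D$ contains $\Alt_D$.

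The polynomial has coefficients in $\R(z)$ because $\Lambda$ is invariant under conjugation. By \eqref{eq:graph}, the first coordinate of $\Psi_h^C$ is one of its roots on the open set $\{u+(C-I)P(u):u\in\Omega\}$. \hfill$\square$

\bigskip
\noindent\textit{Proof of Proposition~\ref{prop:limit}.}
Suppose rules $F_j$ of bounded length and degree $m<D$ converge to $f$ almost everywhere. After passing to a subsequence, they differ only in their constants. By Zariski's theorem, the fundamental group of the complement of a hypersurface is generated by loops in a general line \cite{Lamotke}. Restriction to a general line therefore preserves the Galois group. By Fubini's theorem, restriction to almost every real line also preserves almost everywhere convergence. So we may assume there is a single variable $t$, and that $f$ is defined near $t=0$.

We will realize passage to the limit as the residue map of a valued differential field. We use three standard facts about valued fields \cite[Ch.~3]{ADH}. A convex subring of a real closed field is a henselian valuation ring. A subfield of a henselian field has a henselization inside it, which is algebraic over the subfield and has the same residue field. In a finite extension, the ramification index times the residue degree is at most the degree.

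\smallskip\noindent\emph{Step 1: a field of germs.}
Let ${}^*\R$ be a nonprincipal ultrapower of $(\R,+,\cdot,<,\exp,\arctan,\Phi)$, indexed by $j$. The sequence $(F_j)$ defines one rule $F$ with constants in ${}^*\R$. Call an interval $(\alpha,\beta)\subset{}^*\R$ a \emph{window} if $\alpha\ge0$ is infinitesimal and $\beta>0$ is real. By o-minimality, each definable subset of ${}^*\R$ either contains a window or misses one. Hence the definable functions of $t$, identified when they agree on a window, form a real closed field $\mathcal K$. On some window, each element is $C^2$, of constant sign, monotone, and convex or concave. Differentiation is a derivation of $\mathcal K$.

Let $\mathcal O$ consist of those $g\in\mathcal K$ for which $g(t)$ is finite at all small real $t>0$. This is a convex subring, and we write $v$ for its valuation. By monotonicity, $g(t)$ is infinitesimal either at all small real $t>0$ or at none. The elements of the first kind form the maximal ideal $\mm$. So the residue $\bar g$ of $g\in\mathcal O$ is the germ at $0^+$ of the standard part of $g(t)$.

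For real $t$, convexity or concavity places $g'(t)$ between the difference quotients of $g$ over $[t/2,t]$ and $[t,2t]$. It follows that
\begin{equation}\label{eq:small}
\mathcal O'\subset\mathcal O,\qquad\mm'\subset\mm,
\end{equation}
and the derivation descends to the residue field $\res\mathcal K$. Its constants are exactly the real numbers. Indeed, if $g'\in\mm$, then by monotonicity $g'$ is infinitesimal between any two small positive real numbers, and the mean value theorem makes $\bar g$ constant.

\smallskip\noindent\emph{Step 2: a maximal subfield.}
Call a field $k$ with $\R(t)\subset k\subset\res\mathcal K$ \emph{blind} if the Galois group of $Q$ over $k$ contains $\Alt_D$. Blindness is preserved by unions of chains and by adjoining a transcendental element. It is preserved by extensions of degree less than $D$, since $\Alt_D$ has no proper subgroup of index less than $D$. It is also preserved by adjoining a radical, since $\Alt_D$ has no nontrivial solvable quotient.

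Dividing polynomials by their largest coefficients shows that ${}^*\R(t)$ has residue field $\R(t)$, which is blind. By Zorn's lemma there is a maximal differential subfield $K\supset{}^*\R(t)$ of $\mathcal K$ whose residue field $k$ is blind. An algebraic extension of $K$ is closed under the derivation. Maximality therefore gives the following.
\begin{enumerate}[(a)]
\item $K$ is henselian.
\item $K$ contains every element of $\mathcal K$ of degree less than $D$ over $K$.
\item $v(K^\times)$ is divisible. For if $v(c)$ were not divisible by a prime $p$, adjoining $|c|^{1/p}$ would give ramification index $p$ and leave $k$ unchanged.
\item If $y\in\res\mathcal K$ and $y^n\in k$ for some $n\ge1$, then $y\in k$. To see this, lift the minimal polynomial of $y$ to a monic polynomial over $K\cap\mathcal O$. By Hensel's lemma it has a root in $\mathcal O$ with residue $y$. Adjoining that root gives the blind residue field $k(y)$.
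\end{enumerate}

\smallskip\noindent\emph{Step 3: first-order linear equations.}
We claim that if $y\in\mathcal K$ satisfies $y'=a+by$ with $a,b\in K$, then $y\in K$. Suppose not. The field $K(y)$ is closed under the derivation, so we reach a contradiction by showing that its residue field is blind. We use the classical division of simple extensions of valued fields into three cases; see \cite{Kap,ADH}.

First, suppose $\{v(y-c):c\in K\}$ has no maximum. Extend $v$ to an algebraic closure of $\mathcal K$, and let $\beta$ be algebraic over $K$. Let $c_0\in K$ be the average of the conjugates of $\beta$. By (a), all conjugates of $\beta-c$ have the same value, and nonzero integers have value $0$. So $v(c_0-c)\ge v(\beta-c)$, and hence $v(\beta-c_0)\ge v(\beta-c)$, for all $c\in K$. Thus $v(\beta-c)$ does attain a maximum.

If we had $v(y-\beta)\ge v(y-c)$ for all $c\in K$, the inequality would always be strict. Then $v(\beta-c)=v(y-c)$ for all $c$, which is impossible. So $v(y-c)>v(y-\beta)$ for some $c\in K$. Given a nonzero $R\in K[X]$, one $c$ serves for all the roots of $R$, and then $R(y)/R(c)\in1+\mm$. It follows that $K(y)^\times\subset K^\times(1+\mm)$, so $\res K(y)=k$.

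In the other two cases the maximum is attained. Translating $y$ by an element of $K$, or multiplying it by an element of $K^\times$, preserves the form of its equation. So we may assume the maximum is attained at $c=0$.

Second, suppose $v(y)\notin v(K^\times)$. By (c), no nonzero multiple of $v(y)$ lies in $v(K^\times)$. The terms of a polynomial in $y$ then have distinct values. Every element of $K(y)^\times$ therefore lies in $cy^i(1+\mm)$ for some $c\in K^\times$ and some integer $i$, and it has value $0$ only if $i=0$. Again $\res K(y)=k$.

Third, suppose $v(y)\in v(K^\times)$, and rescale so that $v(y)=0$. The maximality of $v(y)$ gives $\bar y\notin k$. By \eqref{eq:small}, $y'\in\mathcal O$. If $v(b)<0$, then $y+a/b=y'/b\in\mm$, which would put $\bar y$ in $k$. So $b\in\mathcal O$, hence $a\in\mathcal O$, and $\bar y'=\bar a+\bar b\bar y$.

Suppose $\bar y$ were algebraic over $k$, of degree $n$. Its conjugates and their average $\mu\in k$ would satisfy the same differential equation. Then $\zeta=\bar y-\mu\ne0$ satisfies $\zeta'=\bar b\zeta$, and its norm $\nu\in k$ satisfies $\nu'=n\bar b\nu$. So $\zeta^n/\nu$ is a real constant, and (d) gives $\zeta\in k$, a contradiction. Thus $\bar y$ is transcendental over $k$. Dividing polynomials in $y$ by a coefficient of least value now shows that $\res K(y)=k(\bar y)$, which is blind. The claim follows.

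\smallskip\noindent\emph{Step 4: conclusion.}
We show by induction that every value computed by $F$ lies in $K$. On a window, each operation is either always defined or always returns $0$, and each sign is constant. Arithmetic preserves $K$, and roots are covered by (b). For $g\in K$, Step 3 applies to $\exp g$, $\log g$ and $\arctan g$. It then applies to $\Phi(g)$, whose derivative $g'e^{-g^2/2}/\sqrt{2\pi}$ lies in $K$. Hence $F\in K$.

For almost every small real $t>0$, the value $F(t)$ has standard part $f(t)$. Since $F$ is monotone on a window and $f$ is continuous, this holds for every small real $t>0$. Therefore $F\in\mathcal O$ and $f=\bar F\in k$. But $Q$ has no root in a blind field, because $\Alt_D$ is transitive. This contradiction completes the proof. \hfill$\square$

\end{document}
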